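# Stability Certificates for Spanning-Tree Portfolios: A Factor of Two Is Achievable and NP-Hard to Improve

Claude

*Autonomous unpublished manuscript*

## Abstract

A network-based portfolio holds the $k$ stocks of highest degree in a Minimum Spanning Tree (MST). Lin, Liu and Rojas give sufficient conditions for this selection to survive bounded errors in the edge costs, and find them conservative. We determine how far such conditions can be improved in the worst case. Their conditions can understate the largest tolerable error by an arbitrary factor. When all edges have the same error bound, we certify this error within a factor of two in polynomial time. For every fixed $k$, achieving any smaller constant factor is NP-hard. The lower bound holds for pairwise Generalized Forecast Error Variance Decomposition (GFEVD) costs and for Pearson distances of Gaussian returns, at an error level independent of the number $N$ of stocks. It applies even to certifying that one of the $k$ stocks survives. If the error bounds differ across edges by a factor of at most $\kappa$, the threshold becomes $1+\kappa$. The same threshold governs the smallest error that replaces $m$ stocks, for every fixed $m\le k$. Our algorithm takes time $N^{O(m)}$, and for general cost matrices the order of this exponent is optimal under the Exponential Time Hypothesis.

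**Keywords:** Minimum Spanning Tree; Network Stability; Portfolio Selection; Stability Radius; Hardness of Approximation.

**JEL Classification:** C61, C63, G11.

## 1 Introduction

An investor who selects stocks from an estimated network needs to know whether a slightly different estimate would have produced a different portfolio. When the network is an MST, the stability of the whole tree is well understood (Tarjan, 1982). A portfolio formed from the highest-degree stocks, however, ignores most of the tree. Its stability is a separate question.

Lin, Liu and Rojas (2025), henceforth LLR, study this question for networks built from pairwise GFEVD and from Pearson correlation. They bound the number of tree edges that a cost perturbation can replace, and compare this bound with the degree gap at the selection cutoff. Their conditions hold in none of 876 comparisons between consecutive weeks, although the five selected stocks are unchanged in 194 of them. It is natural to ask for a condition that is also necessary, or nearly so.

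We measure the quality of a condition by the *stability radius*, the infimum of the perturbation sizes that can change the selection. We also consider the radius needed to replace at least $m$ stocks, since an investor may accept some turnover.

Our first objective is to obtain a condition with a guaranteed accuracy. A seven-stock example shows that the LLR conditions have none. We then prove that, when all edges have the same error bound, any effect of a perturbation on the degrees of a given group of stocks can be reproduced by a perturbation twice as large that touches only their edges. This leads to a test based on $k(N-k)$ spanning-tree computations. It either proves stability against every error of size $\delta$, or exhibits an error of size $2\delta$ that changes the portfolio. A dynamic program extends the guarantee to $m$ replacements in time $N^{O(m)}$.

Our second and main objective is to show that the factor of two cannot be reduced. For every fixed $k$ and $\varepsilon>0$, it is NP-hard to distinguish two very different markets. In the first, an error of size $\delta$ can replace the entire portfolio. In the second, no error smaller than $(2-\varepsilon)\delta$ replaces even one stock. The hard inputs are population GFEVD cost matrices, and $\delta$ does not shrink with $N$. When the error bounds vary across edges by a factor of at most $\kappa$, both results hold with $1+\kappa$ in place of two.

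Our third objective is to explain the dependence on $m$. Under the Exponential Time Hypothesis (ETH), an exponent linear in $m$ is needed for general cost matrices, even if we accept an exponentially large approximation factor.

Section 2 discusses earlier work. Section 3 states the results and explains the constructions, and Section 4 concludes. Appendix A contains the proofs.

## 2 Related Literature

### 2.1 Stability of Trees and Degree Rankings

The use of an MST to summarize stock dependence goes back to Mantegna (1999). Tarjan (1982) and Dixon, Rauch and Tarjan (1992) compute the cost changes that an MST can tolerate. Segarra and Ribeiro (2016) study the continuity of centrality measures. Shen and Kolaczyk (2026) obtain recovery thresholds for top-$k$ degree sets when the edges of a graph are flipped independently. In our problem the errors act on costs, and they reach the degrees only through an optimization step. The closest results for this setting are Propositions 3 and 4 of LLR and the bound that combines them.

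### 2.2 Interval Costs and Inverse Optimization

Yaman, Karaşan and Pınar (2001) use extreme cost scenarios to identify the trees and edges that can be optimal under interval costs. Lai and Orlin (2003) study weighted $\ell_\infty$ perturbations that force given elements into an optimal basis. Bérczi, Mendoza-Cadena and Soto (2025) show that forcing a set into an optimal matroid basis, or forcing a set out of it, is polynomial under the $\ell_\infty$ norm. Our Lemma A.1 is a form of the standard monotonicity behind such results. A change in ranking involves both directions at once, because one stock gains edges while another loses them. Henke (2024) solves a related adversarial problem in polynomial time when the underlying decision is to choose the cheapest items rather than a tree.

Our reduction uses the element–set–root graph familiar from Steiner tree reductions (Bern and Plassmann, 1989). Related devices appear in the Stackelberg MST game (Cardinal et al., 2011) and in the bilevel MST problem (Buchheim, Henke and Hommelsheim, 2022), where cheap edges are kept out of a tree by connecting their endpoints first. The dynamic program follows the usual method for graphs of bounded treewidth (Arnborg and Proskurowski, 1989), with partial trees compressed in the spirit of Eppstein (1994). We are not aware of an earlier approximation guarantee or hardness result for the stability radius of an MST degree selection.

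## 3 Theoretical Framework

### 3.1 Perturbations and the Replacement Radius

Let $\mathcal U$ be a universe of $N\ge3$ stocks, let $\mathcal E$ be the set of all pairs, and let $\mathbf D=(d_e)_{e\in\mathcal E}$ be a cost matrix. Kruskal's algorithm scans the edges by increasing cost, with ties resolved by a fixed order. It accepts an edge exactly when the earlier edges do not connect its endpoints. We write $T(\mathbf D)$ for the resulting tree and $g_i$ for the degree of stock $i$.

Stock $i$ *outranks* stock $j$ if $g_i>g_j$, or if the degrees are equal and $i$ comes first in a fixed order of $\mathcal U$. The portfolio $S_k(\mathbf D)$ consists of the $k$ highest-ranked stocks. We abbreviate it by $S$. The degree gap $\Delta_k$ is the difference between the $k$th and $(k+1)$st largest degrees.

Each edge has an error scale $\sigma_e\in[1,\kappa]$. A *$\delta$-perturbation* of $\mathbf D$ is a matrix $\mathbf D'$ with $|d'_e-d_e|\le\delta\sigma_e$ for all $e$. The case $\kappa=1$ is the maximum norm used by LLR. Larger values of $\kappa$ allow some edges to be estimated less precisely than others. For $1\le m\le\min\{k,N-k\}$, define the *replacement radius*

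$$
\delta_m^*=\inf\bigl\{\delta:\ |S\setminus S_k(\mathbf D')|\ge m\text{ for some $\delta$-perturbation }\mathbf D'\bigr\}. \tag{3.1}
$$

Thus $\delta_1^*$ is the stability radius, and $\delta_m^*$ is nondecreasing in $m$. An algorithm *approximates $\delta_m^*$ within a factor $\alpha$* if it returns a number in $[\delta_m^*/\alpha,\delta_m^*]$. Algorithmic inputs are rational.

At least $m$ stocks are replaced under $\mathbf D'$ if and only if there are sets $I\subseteq S$ and $J\subseteq\mathcal U\setminus S$ with $|I|=|J|=m$ such that

$$
\text{every stock in $J$ outranks every stock in $I$ in }T(\mathbf D'). \tag{3.2}
$$

For necessity, take $m$ departing and $m$ entering stocks. For sufficiency, either all of $I$ departs, or some member of $I$ stays and then all of $J$ enters.

For $\kappa=1$, LLR let $q(\delta)$ count the non-tree edges whose cost exceeds the largest cost on their tree path by at most $2\delta$. They certify stability when $q(\delta)=0$ or $\Delta_k>2q(\delta)$.

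**Example (An unbounded loss).** Take $N=7$, $k=1$ and $0<\eta<1$. The edges $12,13,14,15,26,27$ cost zero, the edge $67$ costs $\eta$, and all other edges cost one. Then $\Delta_1=1$, and both LLR conditions fail once $\delta\ge\eta/2$. For $\delta<(1-\eta)/2$, however, every perturbed tree consists of $12,13,14,15$ and two edges of the triangle on $\{2,6,7\}$. Stock 1 has degree four and every other stock has degree at most three. Hence $\delta_1^*\ge(1-\eta)/2$, and the loss is unbounded as $\eta\to0$.

Replacing $q(\delta)$ by the exact worst-case number of edge replacements would not repair this example. That number is already one when $\delta>\eta/2$.

### 3.2 Certificates from Local Perturbations

For disjoint edge sets $A$ and $B$, let $\mathbf D_\lambda^{A,B}$ be obtained from $\mathbf D$ by subtracting $\lambda\sigma_e$ from each edge $e\in A$ and adding $\lambda\sigma_e$ to each edge $e\in B$. All other costs stay fixed.

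**Proposition 1 (Localization).** Let $\mathbf D'$ be a $\delta$-perturbation of $\mathbf D$, and let $\lambda=(1+\kappa)\delta$. For any disjoint $A,B\subseteq\mathcal E$,

$$
|T(\mathbf D_\lambda^{A,B})\cap A|\ge|T(\mathbf D')\cap A|,
\qquad
|T(\mathbf D_\lambda^{A,B})\cap B|\le|T(\mathbf D')\cap B|. \tag{3.3}
$$

The reason is that only relative costs matter. To favor $A$, one would raise all other edges, and to penalize $B$, one would lower them. These two actions conflict. Moving $A$ and $B$ by an additional amount achieves both effects while the remaining edges stay in place.

For stocks $i\ne j$, let $A_{ij}$ contain the edges at $j$ and let $B_{ij}$ contain the edges at $i$, in both cases excluding the edge $ij$.

**Corollary 1 (Two-star test).** Let $\lambda=(1+\kappa)\delta$. Suppose that $i$ outranks $j$ in $T(\mathbf D_\lambda^{A_{ij},B_{ij}})$ for every $i\in S$ and $j\notin S$. Then no $\delta$-perturbation changes the portfolio. If the condition fails, one of these matrices is a $\lambda$-perturbation that changes it.

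Indeed, $g_j-g_i=|T\cap A_{ij}|-|T\cap B_{ij}|$ in every tree $T$. By (3.3), this difference is at least as large in the test scenario as under any $\delta$-perturbation. The corollary then follows from (3.2). With $N=451$ and $k=5$, as in LLR, the test uses 2,230 spanning-tree computations.

For $m\ge2$, several entering stocks may compete for the same neighbors, and we must decide which of their edges to lower. Proposition 1 still allows us to freeze every edge that avoids $I\cup J$. Only a spanning tree of the frozen edges can matter, which makes an exact search possible.

**Proposition 2 (Approximation of the replacement radius).** For all $k$, $m$ and $\kappa$, the radius $\delta_m^*$ can be approximated within the factor $1+\kappa$ in time $N^{O(m)}$ times a polynomial in the input length.

The exponent does not depend on $k$. For example, with $k=5$ and $m=2$, the algorithm returns an error level below which at least four stocks must be retained.

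### 3.3 The Limit of Efficient Certification

The additional movement in Proposition 1 might appear to be a weakness of the argument. We now show that no efficient method avoids it. Call $\mathbf D$ a *Gaussian GFEVD matrix* if

$$
d_{ij}=\frac1{1+R_{ij}^2}
$$

for a correlation matrix $\mathbf R$ whose smallest eigenvalue is at least $1/16$. By Proposition 1 of LLR, this is the population GFEVD cost matrix, at every forecast horizon, of daily return vectors drawn independently from $\mathcal N(\mathbf 0,\mathbf R)$.

**Proposition 3 (Sharp lower bound).** Fix an integer $k\ge1$, a rational $\kappa\ge1$ and $\varepsilon\in(0,1)$. There is a rational constant $\delta_0=\delta_0(k,\kappa,\varepsilon)>0$ such that it is NP-hard to distinguish the following cases:

- **(A)** Some $\delta_0$-perturbation, which is itself a Gaussian GFEVD matrix, replaces all $k$ stocks.
- **(B)** No perturbation of size less than $(1+\kappa-\varepsilon)\delta_0$ replaces any stock.

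This holds for inputs in which $\mathbf D$ is a Gaussian GFEVD matrix with distinct costs, $\Delta_k>0$, and $\sigma_e\in\{1,\kappa\}$. The same statement holds, with a different $\delta_0$, for the absolute and signed Pearson distances.

The construction uses three cost levels. A selected stock has edges of cost $-1$, a competitor has edges of cost $+1$, and edges of cost zero encode a set cover problem. Once $\delta>1/(1+\kappa)$, each middle edge can be moved before the first level or after the last. Opening a set early takes neighbors from the selected stock, but it also takes one neighbor from the competitor. The competitor therefore wins only if few sets cover many elements. Meanwhile, the two outer levels cannot cross until $\delta$ reaches one. The ratio of these thresholds is $1+\kappa$.

We place a separate copy of this structure between every selected stock and every competitor, which produces the contrast between replacing all stocks and replacing none. Finally, we realize the costs by a factor model.

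Call a test on $(\mathbf D,\boldsymbol\sigma,\delta)$ *valid* if acceptance implies that every $\delta$-perturbation retains at least one selected stock. Every sufficient condition for stability is valid in this weak sense.

**Corollary 2 (Limits of sufficient conditions).** Fix $k\ge1$, a rational $\kappa\ge1$ and $1\le\alpha<1+\kappa$.

1. Unless P = NP, no valid polynomial-time test accepts whenever $\delta_1^*>\alpha\delta$.
2. Unless NP = coNP, the same is true of tests that may also use a supplied proof of polynomial length.
3. Unless P = NP, for each $m\le k$ the best constant factor within which $\delta_m^*$ can be approximated in polynomial time is exactly $1+\kappa$.

To see this, choose $\varepsilon\in(0,1)$ with $\alpha<1+\kappa-\varepsilon$ and set $\delta=\delta_0$. A test as in part 1 rejects in case (A) and accepts in case (B). A test as in part 2 gives short proofs for case (B), so that coNP $\subseteq$ NP. For part 3, we have $\delta_m^*\le\delta_0$ in case (A) and $\delta_m^*>\alpha\delta_0$ in case (B), while Proposition 2 attains the factor $1+\kappa$.

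### 3.4 The Number of Replaced Stocks

Proposition 2 is polynomial only when $m$ is fixed. This restriction is also necessary.

**Proposition 4 (Dependence on $m$).** Let $\kappa=1$, and let $m=k$ be part of the input. For general cost matrices, approximating $\delta_m^*$ within the factor $2^N$ is NP-hard. Unless ETH fails, it cannot be done in time $h(m)L^{o(m)}$ for any computable function $h$, where $L$ is the input length.

## 4 Discussion and Conclusion

For uniform error bounds, the LLR conditions can be improved from an unbounded loss to a factor of two. Assuming P $\ne$ NP, no efficient condition achieves a smaller constant. The obstacle does not come from tied degrees, singular correlation matrices or lagged dependence, since none of these is present in the inputs of Proposition 3.

The certificates can be applied directly to an estimated cost matrix. If its estimation errors are at most $\delta\sigma_e$ with a given probability, then with at least that probability an accepted two-star test implies that the estimated and population portfolios coincide. When the error bound is proportional to the inverse square root of the window length, a factor of two in the radius corresponds to a factor of four in the window.

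Three limitations should be kept in mind. The lower bounds concern worst-case inputs, and particular data sets may be easier. The radius allows every matrix within the error bounds, so a scenario returned by a failed test need not come from a return model. Finally, we have not run the test on the LLR sample, and we make no claim about how many of their weekly comparisons it would certify.

## Appendix A Proofs for the Theoretical Framework

### A.1 Proof of Proposition 1: Localization

**Lemma A.1 (Monotonicity).** Let $F\subseteq\mathcal E$ and $c\in\mathbb R$. Suppose that $d''_e-d'_e\le c$ for $e\in F$ and $d''_e-d'_e\ge c$ for $e\notin F$. Then $|T(\mathbf D'')\cap F|\ge|T(\mathbf D')\cap F|$.

*Proof.* A common shift of all costs does not change the tree, so we may take $c=0$ and change one cost at a time.

Fix an edge $e$, and let $T_0$ be the Kruskal tree of $\mathcal E\setminus\{e\}$. It does not depend on $d_e$. An edge rejected when $e$ is absent is also rejected when $e$ is present. The full tree is therefore $T_0\cup\{e\}$ with the last edge of its unique cycle removed.

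It follows that lowering $d_e$ either leaves the tree unchanged or brings in $e$ in exchange for one edge. Raising $d_e$ either leaves the tree unchanged or removes $e$ in exchange for one edge. Hence neither lowering an edge of $F$ nor raising an edge outside $F$ reduces the number of tree edges in $F$. ∎

Let $\mathbf D''=\mathbf D_\lambda^{A,B}$. Since $1\le\sigma_e\le\kappa$,

$$
\begin{aligned}
d''_e-d'_e&\le(\delta-\lambda)\sigma_e\le-\kappa\delta &&(e\in A),\\
d''_e-d'_e&\ge-\delta\sigma_e\ge-\kappa\delta &&(e\notin A).
\end{aligned}
$$

Lemma A.1 with $F=A$ and $c=-\kappa\delta$ gives the first inequality in (3.3).

In the same way, $d''_e-d'_e\ge\kappa\delta$ on $B$ and $d''_e-d'_e\le\kappa\delta$ outside $B$. Apply the lemma with $F=\mathcal E\setminus B$ and $c=\kappa\delta$. Both trees have $N-1$ edges, so the second inequality follows. ∎

### A.2 Proof of Proposition 2: Approximation of the Replacement Radius

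For a nonempty set $X\subseteq\mathcal U$, let $C_X$ be the set of edges with at least one endpoint in $X$.

**Lemma A.2 (Attainable degrees).** Suppose that each edge of $C_X$ has two permitted costs and every other edge has a fixed cost. All attainable degree vectors $(g_x)_{x\in X}$ can be listed using $N^{O(|X|)}$ operations.

*Proof.* Let $T_0$ be the Kruskal tree on $\mathcal U\setminus X$. Every other edge inside $\mathcal U\setminus X$ is rejected under all assignments of costs. We may therefore restrict attention to $T_0\cup C_X$.

*Signatures.* Consider an edge set $Q$, a vertex set $Z\supseteq X$ with $|Z|\le|X|+1$, and an assignment of costs to $Q$. Run Kruskal's algorithm on $Q$ alone. At each moment, the edges scanned so far partition $Z$ into connected blocks. Call an accepted edge *critical* if both components that it joins meet $Z$. The *signature* of the assignment records:

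- the degrees of the vertices of $X$ in the final forest;
- each critical edge, its cost, and the two blocks of $Z$ that it merges.

There are at most $|X|$ critical edges, so there are $N^{O(|X|)}$ signatures. The signature determines the partition of $Z$ at every position in the scanning order.

*Substitution.* Let $(Q',Z')$ be a second such pair with $Q\subseteq Q'$. Assume that

$$
\text{every vertex incident with $Q$ that lies in $Z'$, or is incident with $Q'\setminus Q$, lies in $Z$.} \tag{A.1}
$$

We claim that the signature on $(Q',Z')$ is determined by the signature on $(Q,Z)$ and the costs on $Q'\setminus Q$.

Call a vertex *external* if it lies in $Z$ or is not incident with $Q$. By (A.1), the vertices of $Z'$ and the endpoints of edges in $Q'\setminus Q$ are external. A path in $Q'$ between external vertices splits into edges of $Q'\setminus Q$ and paths in $Q$ with both ends in $Z$. The given data therefore determine which external vertices are connected at each moment. In the run on $Q'$, there are four kinds of edges.

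1. An edge of $Q'\setminus Q$ has external endpoints. The data determine whether it is accepted and which blocks of $Z'$ it merges.
2. A critical edge of $Q$ joins two known blocks of $Z$, so the same conclusion holds.
3. An edge rejected in the run on $Q$ is rejected again.
4. A noncritical accepted edge of $Q$ has, on one side, a component that avoids $Z$. By (A.1), this is also a component in the run on $Q'$, and it avoids $Z'$. The edge is again accepted and noncritical.

The critical edges of $Q'$ are thus determined. The new degrees are obtained from the old ones by removing the rejected edges of the second kind and adding the accepted edges of the first kind. This proves the claim.

*Recursion.* Root $T_0$. For a vertex $v$, let $Q_v$ consist of the edges of the subtree rooted at $v$, together with all edges from that subtree to $X$. Put $Z_v=X\cup\{v\}$. Working upward, we store one assignment for each attainable signature on $(Q_v,Z_v)$.

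Start with the edges from $v$ to $X$, which have at most $2^{|X|}$ assignments. For each child $u$ in turn, enlarge the current set $Q$ to $Q'=Q\cup Q_u\cup\{uv\}$, with $Z'=Z_v$. Combine every stored assignment on $Q$ with every stored assignment on $Q_u$, compute the new signature, and keep one representative of each.

Condition (A.1) holds for both $(Q,Z_v)$ and $(Q_u,Z_u)$. Applying the claim first to one and then to the other shows that no attainable signature is lost.

At the root, add the edges inside $X$ one at a time in the same way, trying both costs. If $X=\mathcal U$, only this last step is needed, with $Z=X$. The final signatures contain exactly the attainable degree vectors. There are $O(N^2)$ steps, each using $N^{O(|X|)}$ operations. ∎

Call $\lambda\ge0$ *successful* if there are $I\subseteq S$ and $J\subseteq\mathcal U\setminus S$ of size $m$, and a partition $(A,B)$ of $C_{I\cup J}$, such that (3.2) holds for $\mathbf D_\lambda^{A,B}$. There are at most $N^{2m}$ choices of $(I,J)$. By Lemma A.2, success can be decided with $N^{O(m)}$ operations. Let $\lambda_m$ be the infimum of the successful values. We show that

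$$
\delta_m^*\le\lambda_m\le(1+\kappa)\delta_m^*. \tag{A.2}
$$

The first inequality holds because $\mathbf D_\lambda^{A,B}$ is a $\lambda$-perturbation.

For the second, let a $\delta$-perturbation $\mathbf D'$ satisfy (3.2) for some $I$ and $J$. Set

$$
A=C_{I\cup J}\cap T(\mathbf D'),\qquad B=C_{I\cup J}\setminus A,\qquad\lambda=(1+\kappa)\delta.
$$

By Proposition 1, $T(\mathbf D_\lambda^{A,B})$ contains all of $A$ and none of $B$. Every stock of $I\cup J$ therefore has the same degree as in $T(\mathbf D')$. Hence $\lambda$ is successful, which proves (A.2).

It remains to compute $\lambda_m$. Suppose that $\lambda$ is successful with tree $T$, and let $\lambda'>\lambda$. Use the partition $A=C_{I\cup J}\cap T$, $B=C_{I\cup J}\setminus T$ at level $\lambda'$. Compared with the successful matrix, this only lowers edges of $T$ and raises edges outside $T$. By Lemma A.1 with $F=T$, the tree is unchanged, so $\lambda'$ is successful.

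Success depends on $\lambda$ only through the order of the numbers $d_e+s\lambda\sigma_e$ for $e\in\mathcal E$ and $s\in\{-1,0,1\}$. This order changes at $O(N^4)$ rational values of $\lambda$. Testing one point in each resulting open interval determines $\lambda_m$. The algorithm returns $\lambda_m/(1+\kappa)$. ∎

### A.3 Proof of Proposition 3: Sharp Lower Bound

We use the following consequence of the hardness of hypergraph vertex cover (Dinur et al., 2005). For every constant $C>1$ there is an integer $f\ge3$ for which the following problem is NP-hard. The input consists of an integer $p$ and a family of $M$ subsets of a universe $\Omega$, with each element belonging to exactly $f$ sets. If $\tau$ is the least number of sets that cover $\Omega$, one must distinguish $\tau\le p$ from $\tau>Cp$.

Take $C=k+1$. Discarding trivial instances, assume that $\Omega\ne\emptyset$ and $1\le p<M$.

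**Step 1: The network.** Create a root $o$, *incumbents* $i_1,\dots,i_k$, and *challengers* $j_1,\dots,j_k$. We call the incumbents and challengers *hubs*. For each pair $(a,b)\in\{1,\dots,k\}^2$, create a stock $u^{ab}_\omega$ for every element $\omega$ and a stock $v^{ab}_Y$ for every set $Y$ in the family.

Let $P$ be the number of stocks created so far. Give each challenger $P$ private leaves, and give each incumbent $P+k(M-p)-1$ private leaves. Put $\Lambda=\kappa+2$ and define $\mathbf D$ as follows.

| Type | Edges | $d_e$ | $\sigma_e$ |
|---|---|---|---|
| Backbone | each hub to $o$ and to its private leaves | $-\Lambda$ | $1$ |
| Incumbent | $i_a u^{ab}_\omega$ | $-1$ | $1$ |
| Middle | $o\,v^{ab}_Y$, and $u^{ab}_\omega v^{ab}_Y$ for $\omega\in Y$ | $0$ | $\kappa$ |
| Challenger | $j_b v^{ab}_Y$ | $1$ | $1$ |
| Remaining | all other pairs | $\Lambda$ | $1$ |

Fix a rational $\eta\in(0,1/10]$, and put $\delta=1/(1+\kappa)+2\eta<1$.

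**Lemma A.3 (The two thresholds).** Let $I$ be the set of incumbents and $J$ the set of challengers.

1. If $\|\mathbf D'-\mathbf D\|_{\max}<1/2$, then $S_k(\mathbf D')=I$, with a positive degree gap.
2. If $\tau\le p$, there is a $\delta$-perturbation $\mathbf D^*$ of $\mathbf D$ such that $S_k(\mathbf D')=J$ whenever $\|\mathbf D'-\mathbf D^*\|_{\max}\le\eta$. Its entries lie in $[-\Lambda,\Lambda]$, and it equals $\Lambda$ on the remaining edges.
3. If $\tau>(k+1)p$ and $|d'_e-d_e|<\sigma_e$ for all $e$, then $S_k(\mathbf D')=I$.

*Proof.* In each part, the backbone edges will be scanned first and the remaining edges last. The backbone is acyclic, and the first four types of edges connect all stocks. The tree therefore contains the whole backbone and no remaining edge. Every hub has degree greater than $P$, and every other stock has degree less than $P$. Only comparisons between hubs matter.

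Let $x_{ab}$ and $y_{ab}$ count the accepted incumbent and challenger edges in copy $(a,b)$. Then

$$
g_{i_a}=P+k(M-p)+\sum_{b'}x_{ab'},
\qquad
g_{j_b}=P+1+\sum_{a'}y_{a'b}. \tag{A.3}
$$

*Part 1.* The five types are scanned in the order of the table. Each incumbent edge is the first edge at its element stock, so $x_{ab}=|\Omega|$. Each set stock is connected to $o$ before the challenger edges are scanned, so $y_{ab}=0$. By (A.3), $g_{i_a}-g_{j_b}=k(M-p)+k|\Omega|-1>0$.

*Part 2.* Fix a cover with exactly $p$ sets. Each middle edge is incident with exactly one set stock. In $\mathbf D^*$, give it cost $-\kappa\delta$ if that set belongs to the cover, and cost $\kappa\delta$ otherwise. Give the incumbent edges cost $-1+\delta$ and the challenger edges cost $1-\delta$. Leave the other costs unchanged. The resulting levels are

$$
-\Lambda<-\kappa\delta<-1+\delta<1-\delta<\kappa\delta<\Lambda.
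$$

Consecutive levels differ by more than $2\eta$. Indeed, $\Lambda-\kappa\delta\ge2$, $(1+\kappa)\delta-1\ge4\eta$, and $2-2\delta\ge1-4\eta$. The levels are therefore scanned in the same order under $\mathbf D'$.

Every element stock is connected to $o$ through the cover before its incumbent edge is scanned, so $x_{ab}=0$. For a set outside the cover, the challenger edge is the first edge at its stock, so $y_{ab}\ge M-p$. By (A.3), $g_{j_b}-g_{i_a}\ge1$ for all $a$ and $b$.

*Part 3.* Backbone costs are below $-\kappa-1$, remaining costs are above $\kappa+1$, and all other costs lie strictly between these values. Incumbent edges have negative cost and challenger edges have positive cost.

Fix $(a,b)$, and suppose that $i_au^{ab}_\omega$ is rejected. Then a path of earlier edges joins $u^{ab}_\omega$ to $i_a$. Its first edge must be a middle edge $u^{ab}_\omega v^{ab}_Y$ with $\omega\in Y$. The rest of the path, together with the backbone, connects $v^{ab}_Y$ to $j_b$ by edges of negative cost. Hence $j_bv^{ab}_Y$ is rejected too.

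The $M-y_{ab}$ sets whose challenger edges are rejected thus cover all but at most $x_{ab}$ elements. Adding one set for each uncovered element gives

$$
\tau\le M-y_{ab}+x_{ab}.
$$

For the other copies we use only $y_{a'b}\le M$ and $x_{ab'}\ge0$. Equation (A.3) yields

$$
\begin{aligned}
g_{j_b}-g_{i_a}
&\le1+(k-1)M+y_{ab}-k(M-p)-x_{ab}\\
&\le1+kp-\tau<0.
\end{aligned}
$$

Every incumbent therefore outranks every challenger. ∎

**Step 2: Realization by returns.** Let $\varphi(x)=1/(1+x^2)$ for GFEVD, or $\varphi(x)=\sqrt{2(1-x)}$ for Pearson distance. Both functions are smooth near $1/2$, with $\varphi'(1/2)=-16/25$ and $\varphi'(1/2)=-1$, respectively. All correlations below are positive, so the two Pearson distances coincide.

Orient the edges of the first four types as follows:

- each private leaf points to its hub;
- each hub points to $o$;
- each set stock points to $o$ and to its challenger;
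- each element stock points to its incumbent and to its $f$ set stocks.

Every stock has at most $f+1$ outgoing edges. Define an $N\times N$ matrix $\mathbf B$ by $B_{uv}=\Lambda-d_{uv}$ if $u$ points to $v$, and $B_{uv}=0$ otherwise. Then $B_{uv}+B_{vu}=\Lambda-d_{uv}$ for all $u\ne v$. All entries of $\mathbf B\mathbf B^\top$ lie in $[0,K]$, where $K=4(f+1)\Lambda^2$ does not depend on $N$.

For $t>0$ with $t^2K\le1/2$, put

$$
\mathbf R=\tfrac12\mathbf 1\mathbf 1^\top
+\tfrac14(\mathbf I+t\mathbf B)(\mathbf I+t\mathbf B)^\top
+\tfrac14\operatorname{diag}\bigl(1-t^2(\mathbf B\mathbf B^\top)_{vv}\bigr).
$$

This matrix has unit diagonal. Its first two terms are positive semidefinite, so its smallest eigenvalue is at least $1/8$. For $u\ne v$,

$$
R_{uv}=\tfrac12+\tfrac t4(\Lambda-d_{uv})+\tfrac{t^2}4(\mathbf B\mathbf B^\top)_{uv}.
$$

We now adjust each off-diagonal entry symmetrically by at most $\min\{t^2,1/(16N)\}$. The adjustment has spectral norm at most $1/16$, so the smallest eigenvalue remains at least $1/16$. For fixed small $t$, each cost $\varphi(R_{uv})$ can be chosen in an interval of length at least a constant times $1/N$. We can therefore make the costs distinct rationals with $O(\log N)$ bits, in polynomial time.

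Put $\theta=|\varphi'(1/2)|\,t/4$ and $c=\varphi(1/2)-\theta\Lambda$. Taylor's formula gives

$$
\varphi(R_e)=c+\theta d_e+O(t^2),
$$

where the implied constant depends only on $f$ and $\kappa$. Fix a rational $t$, depending only on $f$, $\kappa$ and $\eta$, for which the remainder is at most $\theta\eta$. The resulting cost matrix $\widetilde{\mathbf D}$ satisfies

$$
|\widetilde d_e-c-\theta d_e|\le\theta\eta\qquad\text{for all }e. \tag{A.4}
$$

The construction used only that the costs lie in $[-\Lambda,\Lambda]$ and equal $\Lambda$ on the remaining edges. It therefore also applies to $\mathbf D^*$, with the same $t$, $c$ and $\theta$. This gives a realized matrix $\widetilde{\mathbf D}^*$ satisfying (A.4) with $d^*_e$ in place of $d_e$.

**Step 3: The reduction.** The input produced by the reduction is $\widetilde{\mathbf D}$, with the error scales in the table. An increasing affine change of all costs preserves the tree. By (A.4) and part 1 of Lemma A.3, $S_k(\widetilde{\mathbf D})=I$ and the degree gap is positive. Define

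$$
\delta_0=\theta\Bigl(\frac1{1+\kappa}+4\eta\Bigr).
$$

If $\tau\le p$, part 2 gives $S_k(\widetilde{\mathbf D}^*)=J$. Moreover,

$$
|\widetilde d^*_e-\widetilde d_e|\le\theta(\delta\sigma_e+2\eta)\le\delta_0\sigma_e.
$$

This is case (A).

If $\tau>(k+1)p$, consider a perturbation of $\widetilde{\mathbf D}$ of size less than $\theta(1-\eta)$. After subtracting $c$ and dividing by $\theta$, each of its entries differs from $d_e$ by less than $(1-\eta)\sigma_e+\eta\le\sigma_e$. By part 3, the portfolio is unchanged.

Finally,

$$
\frac{\theta(1-\eta)}{\delta_0}=\frac{1-\eta}{(1+\kappa)^{-1}+4\eta}\longrightarrow1+\kappa
\qquad\text{as }\eta\to0.
$$

Choose $\eta$ so that this ratio is at least $1+\kappa-\varepsilon$. Then $\tau>(k+1)p$ implies case (B). The constant $\delta_0$ depends only on $k$, $\kappa$, $\varepsilon$ and the choice of $\varphi$. ∎

### A.4 Proof of Proposition 4: Dependence on $m$

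Deciding whether an $n$-vertex graph $\Gamma$ has an independent set of size $k$ is NP-hard. Unless ETH fails, it cannot be done in time $h(k)n^{o(k)}$ for any computable $h$ (Chen et al., 2006). We may assume that $k\le n$ and that $\Gamma$ has no isolated vertices.

Create a root $o$, $k$ incumbents, a challenger $j_v$ for each vertex $v$ of $\Gamma$, and a stock $z_e$ for each edge $e$ of $\Gamma$. Let $P$ be the number of these stocks. Give each incumbent $2P$ private leaves, and give $j_v$ exactly $2P+1-\deg_\Gamma(v)$ private leaves. The total number $N$ of stocks is polynomial in $n$. List the incumbents first in the tie-breaking order.

Put $\eta=4^{-N}$. The backbone edges, which join each incumbent or challenger to $o$ and to its leaves, cost $-2$. Each edge $oz_e$ costs zero, and each edge $j_vz_e$ with $v\in e$ costs $\eta$. All other edges cost $2$.

Under any perturbation of size less than $1/2$, the tree consists of the backbone and one edge from each $z_e$, either to $o$ or to one of its two challengers. Each incumbent then has degree $2P+1$. A challenger $j_v$ has degree at most $2P+2$, with equality exactly when it receives every $z_e$ with $v\in e$. All other stocks have degree less than $P$. An unselected stock thus outranks an incumbent exactly when it is a challenger that receives all of its stocks $z_e$.

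Without perturbation, every $z_e$ is attached to $o$, so the incumbents form the portfolio.

Suppose that $\Gamma$ has an independent set $V_0$ of size $k$. Lower the edges $j_vz_e$ with $v\in V_0\cap e$ by $\eta$, and raise all edges $oz_e$ by $\eta$. Each challenger indexed by $V_0$ then receives all of its stocks $z_e$. Hence $\delta_k^*\le4^{-N}$.

Conversely, suppose that a perturbation of size less than $1/2$ replaces all $k$ stocks. Then $k$ challengers receive all of their stocks $z_e$. No $z_e$ is attached to two challengers, so the corresponding vertices are independent. If there is no independent set of size $k$, it follows that $\delta_k^*\ge1/2$.

Since $2^{-N-1}>4^{-N}$, an approximation within the factor $2^N$ separates the two cases. The input length is polynomial in $n$, and $m=k$. Both assertions follow. ∎
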